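# Cooling Hopfield Models: Universal Forecasting of Stationary Series with Monotone Separable Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which modern Hopfield models, with all parameters fixed, learn to forecast a stationary series by retrieving from its own past. We consider separable regularizers $\sum_\mu\omega(p_\mu)$ whose *temperature* $\Theta(p)=p\,\omega''(p)$ is nondecreasing. This class contains softmax and every $\alpha$-entmax with $1<\alpha<\infty$. Keys are unit vectors of fixed dimension and also serve as queries. Call a model *universal* if its time-averaged squared distance to the Bayes forecast vanishes almost surely, for every bounded stationary series and all asymptotically stationary keys that determine that forecast.

Within this class, we prove that a model is universal if and only if $\Theta(0+)=0$ and $\Theta(2p)=O(\Theta(p))$. Every such entmax model qualifies, but sparsity is neither necessary nor sufficient. The main tool is a Hardy inequality for causal retrieval, which holds for all key sequences exactly when the second condition does. With an explicit two-dimensional key, one fixed entmax head is then consistent in time average for every stationary multivariate series with a finite moment of order above one. For bounded labels, an $\epsilon$ fraction of adversarial memory costs $O(\epsilon)$ in squared error. On stationary ergodic finite-alphabet sources, the smoothed head attains the entropy rate.

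## 1 Introduction

This paper asks when retrieving past episodes of a time series is enough to predict it optimally. The question comes from STanHop-Net [Wu et al., 2024]. Its Tune-and-Play module stores past windows with their continuations, and retrieves a *pseudo-label* for the current window through an $\alpha$-entmax Hopfield layer. Wu et al. report that well-chosen memories help and badly chosen ones hurt. They list the manual choice of the memory set as a limitation.

The simplest way to avoid that choice is to store the whole past. Bounds on capacity and retrieval error do not say whether this works, since they concern the recovery of one separated pattern. A forecaster must average many crowded patterns. These arrive in a dependent order, and each query later becomes a memory itself.

We show that the outcome depends on how fast the model *cools*. As the memory grows, individual weights become small, and the regularizer assigns an effective temperature to each weight. If this temperature stays positive, the model keeps mixing different situations. If it drops too abruptly, a few atypical memories can control almost all later forecasts. Within the class we study, these are the only two obstructions.

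**Contributions.** All results concern separable regularizers with nondecreasing temperature, and unit-norm keys that double as queries.

- **A worst-case influence bound (Theorem 3.1).** Suppose the temperature is doubling and every query is stored. Then any $k$ memories hold more than a fraction $\lambda$ of the attention of at most $Ck/\lambda$ queries. The constant depends on the model and the key dimension, but not on the keys or their number. Without doubling, no such bound holds.
- **A characterization (Theorem 3.2).** A model is universal exactly when its temperature is doubling and tends to zero. Sufficiency needs no mixing, Markov or smoothness assumption. Without doubling, a perfectly predictable series can be mispredicted almost all the time, along a sequence of horizons.
- **A one-head forecaster (Section 4).** For a universal model and an explicit two-dimensional key, we prove time-averaged consistency on all stationary series in $L^q$, $q>1$, or in $L\log L$. These are the moment conditions of the purpose-built scheme of Morvai and Weiss [2011]. The head also tolerates adversarial memory when labels are bounded. After smoothing, it is a universal code for stationary ergodic finite-alphabet sources.

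**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^{d-1}$ for the unit sphere, $\Delta^M$ for the probability simplex, and $\log^+=\max(\log,0)$. We put $\mathbf c(u)=(\cos u,\sin u)$. Constants $C$ may change from line to line. They depend only on the model and the key dimension, and, where relevant, on the horizon, the moment exponent and the alphabet size.

## 2 Background: Modern Hopfield Models and Pseudo-Label Retrieval

**Modern Hopfield Models.** Let $\omega$ be continuous on $[0,1]$ and twice continuously differentiable on $(0,1]$, with $\omega''>0$. Define

$$\operatorname{Att}_\omega(\mathbf z)=\operatorname*{argmax}_{\mathbf p\in\Delta^M}\Big[\langle\mathbf p,\mathbf z\rangle-\sum_{\mu=1}^M\omega(p_\mu)\Big].$$

Given memories $\Xi$ and $\beta>0$, the model $(\omega,\beta)$ updates a query $\mathbf x$ to $\Xi\operatorname{Att}_\omega(\beta\Xi^{\mathsf T}\mathbf x)$ [Hu et al., 2023; Santos et al., 2024]. The choice $\omega(p)=p\log p$ gives the softmax model of Ramsauer et al. [2021]. The choice $\omega(p)=(p^\alpha-p)/(\alpha(\alpha-1))$ gives $\alpha$-entmax [Peters et al., 2019] and the model of Wu et al. [2024].

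**Pseudo-Label Retrieval.** Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary series in $\mathbb R^D$, and let $\mathcal F_t=\sigma(X_s:s\le t)$. For a horizon $H\ge1$, the label and the Bayes forecast are

$$Y_t=(X_t,\dots,X_{t+H-1}),\qquad m_t=\mathbb E[Y_t\mid\mathcal F_{t-1}].$$

At each time $t\ge1$ we form an $\mathcal F_{t-1}$-measurable key $\xi_t\in\mathbb S^{d-1}$. The memory holds the pairs $(\xi_s,Y_s)$ whose labels have been observed, and the forecast is

$$\widehat Y_t=\sum_{s=1}^{t-H}w_{ts}Y_s,\qquad (w_{ts})_s=\operatorname{Att}_\omega\big((\beta\langle\xi_s,\xi_t\rangle)_{1\le s\le t-H}\big).\tag{2.1}$$

We set $\widehat Y_t=0$ for $t\le H$. This is the retrieval step of Tune-and-Play, without the trained layers around it.

## 3 Cooling Hopfield Models

### 3.1 Temperature

**Definition 3.1 (Temperature).** The *temperature* of $\omega$ is $\Theta(p)=p\,\omega''(p)$ for $0<p\le1$. The model is

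- *monotone* if $\Theta$ is nondecreasing;
- *cooling* if $\Theta(p)\to0$ as $p\to0$;
- *doubling* if there is $\Lambda\ge1$ with $\Theta(2p)\le\Lambda\Theta(p)$ for all $p\le1/2$.

To see the reason for the name, hold the normalizing threshold fixed. Lowering a score by a small amount $z$ then multiplies its weight $p$ by about $e^{-z/\Theta(p)}$. The map $\operatorname{Att}_\omega$ can output exact zeros if and only if $\int_0^1\Theta(p)\,dp/p<\infty$; see Appendix B.1.

### 3.2 A Hardy Inequality for Causal Retrieval

**Definition 3.2 (Causal System).** A *causal system* consists of a finite set $I$ with keys $\xi_s\in\mathbb S^{d-1}$, an ordered subset $Q\subseteq I$ of queries, and a nonempty memory set $\mathcal M_t\subseteq I$ for each $t\in Q$. We require $\mathcal M_t$ to contain all queries earlier than $t$. The weights $w_{ts}$ are obtained by applying $\operatorname{Att}_\omega$ to $(\beta\langle\xi_s,\xi_t\rangle)_{s\in\mathcal M_t}$, and vanish outside $\mathcal M_t$. We write $(Wf)_t=\sum_sw_{ts}f_s$.

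**Theorem 3.1 (Bounded Influence).** Let the model be monotone.

(a) If it is doubling, then for every causal system, every $f:I\to[0,\infty)$ and every $\lambda>0$,

$$\#\{t\in Q:(Wf)_t>\lambda\}\le\frac C\lambda\sum_{s\in I}f_s.\tag{3.1}$$

Moreover, for $1<q<\infty$ and $\eta>0$,

$$\sum_{t\in Q}(Wf)_t^q\le C\sum_{s\in I}f_s^q,\qquad \sum_{t\in Q}(Wf)_t\le2\eta|Q|+C\sum_{s\in I}f_s\log^+\frac{f_s}\eta.\tag{3.2}$$

(b) If it is not doubling, then for every $\epsilon\in(0,1)$ there is a causal system with $d=2$ in which one set of at most $\epsilon|Q|$ memories receives weight at least $1-\epsilon$ from every query.

*Proof.* See Appendix B.2. ∎

When all keys coincide and each memory set is the past, $W$ takes running averages, and the first bound in (3.2) is Hardy's classical inequality up to its constant. Part (a) says that no arrangement of the keys costs more than a further constant factor.

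### 3.3 The Characterization

**Definition 3.3 (Universal Model).** Keys are *asymptotically stationary* if $\|\xi_t-\xi_t^*\|\to0$ almost surely, where $\xi^*_t\in\mathbb S^{d-1}$ is a fixed Borel function of $(X_{t-1},X_{t-2},\dots)$. They are *sufficient* if, in addition, $m_0$ is almost surely a Borel function of $\xi_0^*$. A model is *universal* if

$$\frac1n\sum_{t\le n}\|\widehat Y_t-m_t\|^2\to0\quad\text{almost surely}$$

for all $D,H,d$, every bounded stationary series and all sufficient keys.

**Theorem 3.2 (Cooling Criterion).** A monotone model is universal if and only if it is cooling and doubling. More precisely, the following hold for a monotone model and every $\beta>0$.

(a) Suppose it is cooling and doubling, and $\mathbb E\|X_0\|^q<\infty$ with $1<q<\infty$. For asymptotically stationary keys,

$$\mathbb E\Big[\limsup_{n\to\infty}\frac1n\sum_{t\le n}\|\widehat Y_t-m_t\|^q\Big]\le C\,\mathbb E\big\|m_0-\mathbb E[m_0\mid\xi_0^*]\big\|^q.\tag{3.3}$$

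For sufficient keys the average therefore tends to zero almost surely. This last conclusion also holds for $q=1$ if $\mathbb E[\|X_0\|\log^+\|X_0\|]<\infty$.

(b) If it is not cooling, it is inconsistent on the stationary alternating series $\dots,0,1,0,1,\dots$, with $H=1$ and $\xi_t=\mathbf c(X_{t-1})$.

(c) If it is not doubling, then for every $\epsilon\in(0,1)$ there is a stationary ergodic series in $[0,1]^2$ with the following property. Take $H=1$, and let $\xi_t$ be $\mathbf c$ applied to the first channel of $X_{t-1}$. Then $\xi_t$ determines $X_t$, so the keys are sufficient and $m_t=X_t$, yet

$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\|\widehat Y_t-m_t\|^2\ge1-\epsilon\quad\text{almost surely.}$$

*Proof.* See Appendices B.3 and B.4. ∎

The following monotone models show that sparsity and universality are independent properties.

| Model | $\Theta(p)$ | Sparse | Cooling | Doubling | Universal |
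|---|---|---|---|---|---|
| Softmax | $1$ | no | no | yes | no |
| Slow cooling | $1/(1+\log(1/p))$ | no | yes | yes | **yes** |
| $\alpha$-entmax, $1<\alpha<\infty$ | $p^{\alpha-1}$ | yes | yes | yes | **yes** |
| Abrupt cooling | $e^{-1/p}$ | yes | yes | no | no |

Inequality (3.3) covers keys that embed a finite lookback window. The error is then at most a constant times the error caused by keeping only that embedding.

## 4 A One-Head Universal Forecaster

Throughout this section the model is monotone, cooling and doubling. Any fixed $\alpha$-entmax with $1<\alpha<\infty$ and any fixed $\beta>0$ will do.

### 4.1 Multi-Resolution Key

Theorem 3.2 requires only measurable dependence of the Bayes forecast on the key. We can therefore write the whole past into one number. Let $b_1,b_2,\dots$ enumerate the indicators of the sets $\{x\in\mathbb R^D:x_k>r\}$ with $k\le D$ and $r$ rational. Define

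$$u_t=\sum_{\ell=1}^{t-1}\sum_{i\ge1}b_i(X_{t-\ell})\,3^{-2^{\ell-1}(2i-1)},\qquad \xi_t=\mathbf c(u_t).\tag{4.1}$$

The leading digits describe recent observations finely and older ones coarsely.

**Corollary 4.1 (One Head Suffices).** With the key (4.1), we have $\frac1n\sum_{t\le n}\|\widehat Y_t-m_t\|^q\to0$ almost surely for every horizon and every stationary series in $L^q$, $1<q<\infty$. The same holds with $q=1$ for series in $L\log L$. It suffices to keep any number of ternary digits of $u_t$ that tends to infinity.

*Proof.* Define $u_t^*$ by summing over all $\ell\ge1$ in (4.1). Then $u_t-u_t^*\to0$, with or without truncation of digits. Every positive integer equals $2^{\ell-1}(2i-1)$ for exactly one pair $(\ell,i)$. Hence the ternary digits of $u_t^*\in[0,1/2]$ are exactly the bits $b_i(X_{t-\ell})$. Thus $\mathbf c(u_t^*)$ generates $\mathcal F_{t-1}$, and Theorem 3.2(a) applies. ∎

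### 4.2 Bad External Memory

We now let an adversary add *foreign* key-label pairs to the memory in (2.1). They may depend on the entire series, including its future. They may be inserted or withdrawn at any time.

**Theorem 4.1 (Memory Robustness).** Suppose the keys are sufficient, foreign keys have unit norm, and all labels, foreign or not, have norm at most one. Let $M_n$ count the foreign pairs used up to time $n$. If $\limsup_nM_n/n\le\epsilon\le1$, then almost surely

$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\|\widehat Y_t-m_t\|^2\le C\epsilon.$$

*Proof.* See Appendix B.3. ∎

In particular, a fixed external memory set does no asymptotic harm, however badly it is chosen, provided the series' own past is stored beside it.

**Remark 4.1 (Learnable Sparsity).** For entmax, Theorem 3.2(a), Corollary 4.1 and Theorem 4.1 remain true if $(\alpha,\beta)$ is re-chosen at times $2,4,8,\dots$ by any rule, within a fixed compact subset of $(1,\infty)\times(0,\infty)$. We verify this at the end of Appendix B.3.

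### 4.3 Logarithmic Loss

Let $X_t$ take values in $\{0,\dots,A-1\}$, and use one-hot labels with $H=1$. The key can now be an exponential moving average:

$$u_1=0,\qquad u_{t+1}=\frac{u_t+X_t}{A+1},\qquad\xi_t=\mathbf c(u_t).$$

Since a sparse head can output zeros, we smooth it to $\widehat P_t(a)=(1-1/t)\widehat Y_t(a)+1/(tA)$.

**Theorem 4.2 (Universal Compression).** For every stationary ergodic source on this alphabet, $-\frac1n\sum_{t\le n}\log\widehat P_t(X_t)$ converges almost surely to the entropy rate.

*Proof.* See Appendix B.5. ∎

## 5 Conclusion

For monotone separable regularizers and tied unit-norm keys, retrieval from a series' own past is universally consistent in time average under two conditions. Cooling lets the model tell different situations apart. Doubling prevents a small part of the memory from controlling most forecasts. Both are necessary, and the entmax family used in STanHop-Net satisfies both for every $1<\alpha<\infty$.

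# Supplementary Material

## A Related Works and Limitations

**Attention as Kernel Regression.** Santos et al. [2026] identify entmax attention on normalized keys with compact-kernel regression at an adaptive bandwidth. Our formula (B.2) is the same observation for a general regularizer. Tied normalized keys, leaky averaging and look-ahead values appear in Memory Mosaics [Zhang et al., 2025]. Theorem 3.2(b) is an instance of the dispersion of softmax studied by Veličković et al. [2025]. Our contribution is the worst-case influence bound and the exact criterion for consistency on stationary series.

**Universal Prediction.** The existence of universal forecasters and universal codes [Ziv and Lempel, 1978] is classical. Biau et al. [2010] aggregate infinite arrays of local averaging experts under a fourth-moment condition. Morvai and Weiss [2011] average over nested recurrences of quantized patterns, and estimate the conditional mean given the observed past. They obtain the conditions $L^q$ and $L\log L$, and prove that integrability alone is not enough. Corollary 4.1 reaches these conditions with a single local average, without aggregation or a bandwidth schedule. Some weakening of pointwise convergence is unavoidable: no forecaster has error tending to zero almost surely on all ergodic binary series [Bailey, 1976; Ryabko, 1988; see also Györfi et al., 1998].

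**Influence of Stored Examples.** Our consistency proof follows the plan of Stone [1977], with Theorem 3.1 replacing his bound for independent data. Dasgupta and So [2024] bound the long-run influence of stored points on the nearest neighbor rule. They assume that the conditional law of each input is uniformly dominated by an upper doubling measure. Theorem 3.1 concerns different rules and needs no probabilistic assumption.

Counting poorly matched queries by packing goes back to Kulkarni and Posner [1995]. Sequences that approach a point geometrically are a known way to defeat nearest neighbors [Blanchard, 2022; Dasgupta and So, 2024]. Our counterexample combines this idea with an odometer, a device also used by Morvai and Weiss [2011].

### A.1 Limitations

The characterization assumes a separable regularizer, a monotone temperature and tied queries and keys. It concerns fixed $\beta$, so it says nothing against softmax with a growing $\beta$. Our constants grow at least exponentially with the key dimension. The keys of Section 4 need precision that grows without bound, although it may grow arbitrarily slowly. Finally, Theorem 3.2(c) uses a key built from the last observation. We do not claim that every non-doubling model fails with the particular key (4.1).

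## B Proofs of Main Text

All models below are monotone.

### B.1 Preliminaries: Levels and Groups

Extend $\Theta$ by $\Theta(p)=\Theta(1)$ for $p>1$. This preserves monotonicity and the doubling inequality. Put

$$\psi(p)=\omega'(1)+\int_1^p\Theta(u)\,\frac{du}u,$$

so that $\psi=\omega'$ on $(0,1]$. Let $\varphi$ be the inverse of $\psi$, extended by zero on $(-\infty,\psi(0+)]$ if $\psi(0+)$ is finite. Then $\varphi$ is continuous and nondecreasing on $\mathbb R$. Monotonicity of $\Theta$ gives, for $p>0$ and $z\ge0$,

$$\varphi(\psi(p)-z)\le p\,e^{-z/\Theta(p)},\qquad\psi(2p)-\psi(p)\ge\Theta(p)\log2.\tag{B.1}$$

Given scores $\mathbf z$, choose $\tau$ with $\sum_\mu\varphi(z_\mu-\tau)=1$. Each $\varphi(z_\mu-\tau)$ maximizes $(z_\mu-\tau)p-\omega(p)$ on $[0,1]$, so these numbers form $\operatorname{Att}_\omega(\mathbf z)$. In particular, zeros can occur exactly when $\psi(0+)$ is finite.

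For unit keys, $\langle\xi_s,\xi_t\rangle=1-\|\xi_s-\xi_t\|^2/2$. Hence, for $s\in\mathcal M_t$,

$$w_{ts}=\varphi\Big(\psi(\pi_t)-\frac\beta2\|\xi_s-\xi_t\|^2\Big),\tag{B.2}$$

where $\pi_t=\varphi(\beta-\tau)>0$ is the *peak weight* of the query. Weights are at most $1$ and distances at most $2$, so $\psi(\pi_t)\le\psi(1)+2\beta$. Thus $\pi_t\le\pi_{\max}:=e^{2\beta/\Theta(1)}$.

Assume now that the model is doubling. A query has *level* $j\in\mathbb Z$ if $2^{-j-1}<\pi_t\le2^{-j}$. Define

$$\rho_j=\sqrt{\Theta(2^{-j})/\beta}.$$

Then $\rho_{j+1}\le\rho_j\le\sqrt\Lambda\,\rho_{j+1}$. For each $j$, partition $\mathbb R^d$ into congruent grid cubes of diameter $\rho_j/\Lambda$. A *group* $G$ of level $j=j(G)$ is the nonempty set of all level-$j$ queries whose keys lie in one such cube.

**Lemma B.1.** For a doubling model and any causal system, the following hold.

1. If $t$ has level $j$, then $w_{ts}\le2^{1-j}e^{-\|\xi_s-\xi_t\|/\rho_j}$.
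2. A level-$j$ query gives weight at least $2^{-j-2}$ to each earlier query of its group. Consequently $|G|\le C2^{j(G)}$.
3. Choose any key $x_G$ from each group. For all $x$ and $j$, we have $\sum_{G:\,j(G)=j}e^{-\|x-x_G\|/(2\rho_j)}\le C$.
4. At most $C2^J\rho_J^{-d}$ queries have level at most $J$. In particular, put $c=1/(2+d\log_2\Lambda)$ and $J_n=\lceil c\log_2n\rceil$. Then at most $C\sqrt n$ queries have level at most $J_n$, and all others have $\pi_t\le n^{-c}$.

*Proof.* (1) Put $r=\|\xi_s-\xi_t\|/\rho_j$. By (B.1) and (B.2), $w_{ts}\le2^{-j}e^{-r^2/2}\le2^{1-j}e^{-r}$.

(2) An earlier query $s$ of the group lies in $\mathcal M_t$, and $\|\xi_s-\xi_t\|\le\rho_j/\Lambda\le\rho_{j+2}$. Hence

$$\frac\beta2\|\xi_s-\xi_t\|^2\le\frac12\Theta(2^{-j-2})\le\Theta(\pi_t/2)\log2\le\psi(\pi_t)-\psi(\pi_t/2).$$

So $w_{ts}\ge\pi_t/2\ge2^{-j-2}$. Applying this to the last query of $G$ gives $|G|\le1+2^{j+2}$. Also $1<2^{j+1}\pi_{\max}$, which gives the stated bound.

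(3) At most $C(k+1)^d$ cubes meet the ball of radius $(k+1)\rho_j$ about $x$, and $\sum_{k\ge0}(k+1)^de^{-k/2}<\infty$.

(4) Since $\rho_j\le\rho_0$, at most $C\rho_j^{-d}$ cubes of level $j$ meet the sphere. By (2), level $j$ contains at most $C2^j\rho_j^{-d}$ queries. Sum over $j\le J$, using $\rho_j\ge\rho_J$. For $J\ge0$ the result is at most $C(2\Lambda^{d/2})^J$, which is at most $C\sqrt n$ at $J=J_n$. ∎

### B.2 Theorem 3.1

> A single level obeys the desired bound by Lemma B.1, but there may be many levels. We charge each group to nearby memories and show that the charges to any one memory decay geometrically away from one level.

We prove a slightly stronger statement, which is also needed for Theorem 4.2.

**Lemma B.2.** Let the model be doubling, and let $f\ge0$ and $\lambda>0$. Call a group *active* if it contains a query $t$ with $(Wf)_t>\lambda$. Then

$$\sum_{G\text{ active}}2^{j(G)}\le\frac C\lambda\sum_sf_s.$$

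*Proof.* We may assume $f\not\equiv0$. Define the positive functions

$$U_j(x)=\frac{2^{1-j}}\lambda\sum_{s\in I}f_s\,e^{-\|\xi_s-x\|/\rho_j}.$$

From $\rho_{j+1}\le\rho_j$ and the triangle inequality,

$$U_{j+1}(x)\le\tfrac12U_j(x),\qquad U_j(x)\ge e^{-\|x-y\|/\rho_j}U_j(y).\tag{B.3}$$

Let $G$ be active and of level $j$. Let $x_G$ be the key of a query in $G$ with $(Wf)_t>\lambda$. Lemma B.1(1) gives $U_j(x_G)>1$. With $r_{sG}=\|\xi_s-x_G\|/\rho_j$, the definition of $U_j$ reads

$$2^j=\frac2\lambda\sum_sf_s\,\frac{e^{-r_{sG}}}{U_j(x_G)}.\tag{B.4}$$

Fix $s$, and write $r=r_{sG}$ and $y_j=U_j(\xi_s)$. We bound the ratio in (B.4) in two ways, both using (B.3).

- We have $U_j(x_G)\ge\max(1,e^{-r}y_j)\ge e^{-r/2}y_j^{1/2}$. So the ratio is at most $e^{-r/2}y_j^{-1/2}$.
- We have $y_j\ge e^{-r}U_j(x_G)\ge e^{-r}$. So the ratio is at most $e^{-r}\le e^{-r/2}y_j^{1/2}$.

Sum (B.4) over the active groups, and apply Lemma B.1(3) at each level:

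$$\sum_{G\text{ active}}2^{j(G)}\le\frac C\lambda\sum_sf_s\sum_j\min\big(U_j(\xi_s),U_j(\xi_s)^{-1}\big)^{1/2}.$$

By (B.3), $U_j(\xi_s)$ at least halves whenever $j$ increases by one. Split the inner sum where $U_j(\xi_s)$ crosses $1$. Each part is bounded by a geometric series, so the inner sum is at most $2/(1-2^{-1/2})$. ∎

**Proof of Theorem 3.1(a).** Lemma B.2 and $|G|\le C2^{j(G)}$ give (3.1). The rest is the usual interpolation argument. Rows of $W$ sum to one, so $Wf\le\lambda/2+W(f\mathbf 1\{f>\lambda/2\})$. Hence

$$\#\{t:(Wf)_t>\lambda\}\le\frac{2C}\lambda\sum_sf_s\mathbf 1\{2f_s>\lambda\}.$$

Integrating against $q\lambda^{q-1}d\lambda$ gives the first bound in (3.2). Integrating against $d\lambda$ over $\lambda>2\eta$ gives the second. ∎

The converse rests on the next lemma.

**Lemma B.3.** Suppose the model is not doubling. Given $\epsilon\in(0,1)$, $B\ge1$ and $\gamma>0$, there are integers $K\ge2$ and $R,L\ge1$ and a number $\sigma>0$, with $K\le\epsilon RL$ and $3^L\sigma\le\gamma$, such that the following holds. Suppose a query and its memory satisfy, for some $x\in[\sigma,3^L\sigma]$:

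1. the memory has at most $B(K+RL)$ entries;
2. $K$ entries, called *hubs*, lie within distance $1.1x$ of the query;
3. all but at most $R$ of the other entries lie at distance at least $1.5x$.

Then the hubs receive total weight at least $1-\epsilon$.

*Proof.* Put $L=\lceil32/\epsilon^2\rceil$, and choose $\kappa>0$ with $B(2+L)e^{-\kappa^2/2}\le\epsilon/2$. There is a sequence of values $p$ along which $\Theta(2p)/\Theta(p)\to\infty$. Along it $\Theta(p)\to0$, and hence $p\to0$. So we can choose $p\le\epsilon/8$ such that

$$\Theta(2p)\ge9^L\kappa^2\Theta(p),\qquad\sigma:=\kappa\sqrt{\Theta(p)/\beta}\le3^{-L}\gamma.$$

Set $K=\lceil1/p\rceil\le2/p$ and $R=\lfloor\epsilon/(8p)\rfloor\ge\epsilon/(16p)$. Then $K\le\epsilon RL$ and $K+RL\le(2+L)/p$.

Let $\pi$ be the peak weight of the query. Some hub has weight at most $1/K\le p$. By (B.2),

$$\psi(\pi)\le\psi(p)+0.605\,\beta x^2.$$

We have $\beta x^2\le\Theta(2p)$ and $0.605<\log2$. So (B.1) gives $\psi(\pi)\le\psi(4p)$. Every weight is therefore at most $4p$, and the $R$ exceptional entries receive at most $\epsilon/2$ in total.

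For an entry at distance at least $1.5x$, the argument of $\varphi$ in (B.2) is at most

$$\psi(p)+(0.605-1.125)\beta x^2\le\psi(p)-\kappa^2\Theta(p)/2.$$

By (B.1) its weight is at most $pe^{-\kappa^2/2}$. There are at most $B(2+L)/p$ such entries, so they also receive at most $\epsilon/2$. ∎

A *funnel* is the following list of $K+RL$ numbers. It begins with $K$ copies of $0$, its hubs. It continues with $R$ copies of $3^{L-1}\sigma$, then $R$ copies of $3^{L-2}\sigma$, and so on down to $\sigma$. We place numbers on the circle using

$$0.95\,|u-u'|\le\|\mathbf c(u)-\mathbf c(u')\|\le|u-u'|\qquad(u,u'\in[0,1]).\tag{B.5}$$

**Proof of Theorem 3.1(b).** Apply Lemma B.3 with $B=\gamma=1$, and map one funnel to the circle. Let the queries be the non-hub entries, each with all earlier entries as its memory. Consider a query with value $x$. The hubs lie within distance $x$, and fewer than $R$ earlier entries have value $x$. All other earlier entries have value at least $3x$, so they lie at distance at least $1.9x$. Lemma B.3 applies, and $K\le\epsilon RL=\epsilon|Q|$. ∎

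### B.3 Theorem 3.2(a) and Theorem 4.1

> We show that attention becomes local and that bounded noise averages out. We then approximate the Bayes forecast by a continuous function of the key. Theorem 3.1 prevents retrieval from amplifying the approximation error by more than a constant.

Here the model is cooling and doubling.

**Lemma B.4 (Localization).** Fix $\delta>0$. Uniformly over causal systems with $|I|\le N$,

$$\sum_{t\in Q}\ \sum_{s:\,\|\xi_s-\xi_t\|>\delta}w_{ts}=o(N).$$

*Proof.* Fix $\eta>0$, and call a level $j$ *low* if $2^j\rho_j^{-d}\le\eta N$. The left side increases with $j$. So Lemma B.1(4) shows that at most $C\eta N$ queries have low level. For any other query, Lemma B.1(1) bounds the inner sum by

$$N2^{1-j}e^{-\delta/\rho_j}\le\frac2\eta\,\rho_j^{-d}e^{-\delta/\rho_j}.$$

The smallest level that is not low tends to infinity with $N$. Cooling gives $\rho_j\to0$, so this bound tends to zero uniformly. Finally let $\eta\to0$. ∎

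We now return to (2.1), allowing foreign pairs with $M_n=O(n)$. Split the queries $H<t\le n$ into residue classes modulo $H$. Each class is a causal system, where $I$ consists of $\{1,\dots,n\}$ and the foreign pairs used so far. All the bounds above therefore apply, up to a factor $H$.

**Lemma B.5 (Noise).** Let $\varepsilon_s$ be real and $\mathcal F_{s+H-1}$-measurable, with $|\varepsilon_s|\le1$ and $\mathbb E[\varepsilon_s\mid\mathcal F_{s-1}]=0$. Almost surely, whatever the foreign pairs are,

$$\frac1n\sum_{t\le n}\Big|\sum_{s=1}^{t-H}w_{ts}\varepsilon_s\Big|\to0.$$

*Proof.* The weight $w_{ts}$ may depend on $\varepsilon_s$ through later keys. We therefore need a bound that is uniform over the possible weights.

*Step 1: rounding the keys.* Suppose $\varphi(z)+n^{-2}<\varphi(z')=b\le\pi_{\max}$. Then, by doubling,

$$z'-z\ge\psi(b)-\psi\big(b-\tfrac12n^{-2}\big)\ge\frac{\Theta(n^{-2}/2)}{2n^2\pi_{\max}}\ge C^{-1}n^{-2-2\log_2\Lambda}.$$

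Let $\Gamma\subset\mathbb S^{d-1}$ be a deterministic net of mesh $n^{-3-2\log_2\Lambda}$ and of size polynomial in $n$. Let $\tilde\xi_s$ be a nearest net point to $\xi_s$, chosen measurably. Define $\tilde w_{ts}$ by (B.2) with the rounded keys and the same $\pi_t$. The displayed bound shows that $|\tilde w_{ts}-w_{ts}|\le n^{-2}$ for large $n$.

*Step 2: a bound for all balls.* There are at most $|\Gamma|^2$ sets of the form $V=\{z\in\Gamma:\|z-x\|\le r\}$ with $x\in\Gamma$ and $r\ge0$. Put $\lambda=n^{-c/2}$, with $c$ from Lemma B.1(4). The indicator $\mathbf 1_V(\tilde\xi_s)$ is $\mathcal F_{s-1}$-measurable. By Hoeffding's lemma, the partial sums along one residue class modulo $H$ make

$$\exp\Big(\sum_s\mathbf 1_V(\tilde\xi_s)\big(\pm\lambda\varepsilon_s-\lambda^2/2\big)\Big)$$

a nonnegative supermartingale starting from $1$. Such a process ever exceeds $x$ with probability at most $1/x$. Take $x=2H|\Gamma|^2n^2$, and apply a union bound and the Borel–Cantelli lemma. Almost surely, for all large $n$, all $V$ and all $T$,

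$$\Big|\sum_{s\le T}\mathbf 1_V(\tilde\xi_s)\varepsilon_s\Big|\le\frac\lambda2\sum_{s\le T}\mathbf 1_V(\tilde\xi_s)+\frac{C\log n}\lambda.\tag{B.6}$$

*Step 3: decomposing the weights.* The weight $\tilde w_{ts}$ is a nonnegative, nonincreasing function of $\|\tilde\xi_s-\tilde\xi_t\|$, with value $\pi_t$ at zero. Hence $\tilde w_{ts}=\sum_Va_V\mathbf 1_V(\tilde\xi_s)$, where $a_V\ge0$ and $\sum_Va_V=\pi_t$. Also $\sum_{s\le t-H}\tilde w_{ts}\le1+1/n$. By (B.6), for $t\le n$,

$$\Big|\sum_{s\le t-H}w_{ts}\varepsilon_s\Big|\le\frac1n+\lambda+\frac{C\pi_t\log n}\lambda.$$

By Lemma B.1(4), all but $C\sqrt n$ queries have $\pi_t\le n^{-c}$. For these, the right side is $O(n^{-c/2}\log n)$. Each remaining query contributes at most $1$. ∎

**Proof of Theorem 3.2(a).** Fix $K>0$ and a continuous $g:\mathbb S^{d-1}\to\mathbb R^{DH}$. Define

$$Y_s^K=Y_s\mathbf 1\{\|Y_s\|\le K\},\qquad m_s^K=\mathbb E[Y_s^K\mid\mathcal F_{s-1}],$$

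$$\varepsilon_s=Y_s^K-m_s^K,\qquad f_s=Y_s-\varepsilon_s-g(\xi_s^*).$$

For $t>H$,

$$\widehat Y_t-m_t=\sum_sw_{ts}\varepsilon_s+\sum_sw_{ts}\big(g(\xi_s^*)-g(\xi_t^*)\big)+(Wf)_t+\big(g(\xi_t^*)-m_t\big).\tag{B.7}$$

The first two terms are bounded. We claim that their norms vanish in time average, and hence so do all their powers.

For the first term, apply Lemma B.5 to each coordinate of $\varepsilon_s/(2K)$. For the second, note that $g(\xi_s^*)-g(\xi_s)\to0$. By (3.2) with exponent $2$, we may therefore remove the stars. The claim then follows from Lemma B.4 and the uniform continuity of $g$.

Let $q>1$. Apply (3.2) to $\|f_s\|$, and then Birkhoff's ergodic theorem. With $\mathcal I$ the invariant $\sigma$-field, almost surely

$$\limsup_n\frac1n\sum_{t\le n}\|\widehat Y_t-m_t\|^q\le C\,\mathbb E\big[\|f_0\|^q+\|m_0-g(\xi_0^*)\|^q\,\big|\,\mathcal I\big].\tag{B.8}$$

The constant does not depend on $K$ or $g$. Take expectations. As $K\to\infty$, we have $f_0\to m_0-g(\xi_0^*)$ in $L^q$. Continuous functions are dense in $L^q$ of the law of $\xi_0^*$, so we can let $g(\xi_0^*)\to\mathbb E[m_0\mid\xi_0^*]$ in $L^q$. This proves (3.3).

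Now let $q=1$, with sufficient keys and $X_0\in L\log L$. Fix $\eta>0$ and put $\Phi(x)=x\log^+(x/\eta)$, which is convex and nondecreasing. The second bound in (3.2) replaces the right side of (B.8) by

$$2\eta+\mathbb E\big[C\Phi(\|f_0\|)+\|m_0-g(\xi_0^*)\|\,\big|\,\mathcal I\big].$$

Let $\bar m=m_0\mathbf 1\{\|m_0\|\le K\}$, which is a Borel function of $\xi_0^*$. Write

$$f_0=(Y_0-Y_0^K)+(m_0^K-m_0)+(m_0-\bar m)+(\bar m-g(\xi_0^*)).$$

By convexity, it suffices to make $\mathbb E\Phi(4\|Z\|)$ small for each of the four summands $Z$.

- The first and third become small as $K\to\infty$ by dominated convergence, since $\mathbb E\Phi(4\|m_0\|)\le\mathbb E\Phi(4\|Y_0\|)<\infty$.
- The second is bounded by the first, by Jensen's inequality.
- For the fourth, fix $K$ and choose $\|g\|\le K$ with $g(\xi_0^*)$ close to $\bar m$ in probability.

These choices also make $\mathbb E\|m_0-g(\xi_0^*)\|$ small. The expected upper limit is thus at most $2\eta$, and $\eta$ was arbitrary. ∎

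**Proof of Theorem 4.1.** Take $q=2$ and $K=1$. We may assume $\|g\|\le1$, since projecting $g$ onto the unit ball only moves it closer to $m_0$. For a foreign pair $s$, put $\xi_s^*=\xi_s$ and $\varepsilon_s=0$, and define $f_s$ as before. Then $\|f_s\|\le2$, and (B.7) still holds.

The foreign pairs add at most $4M_n$ to $\sum_s\|f_s\|^2$. So (B.8) holds with an extra term $C\epsilon$, on an almost sure event that does not depend on them. Since the keys are sufficient, there is a sequence of functions $g$ along which the conditional expectation in (B.8) tends to zero almost surely. ∎

**Proof of Remark 4.1.** On a compact parameter set, $\Lambda$ can be fixed, $\pi_{\max}$ and $\rho_0^{\pm1}$ are bounded, and $\rho_j\to0$ uniformly. Hence Theorem 3.1(a) and Lemmas B.1 and B.4 hold uniformly. The event (B.6) does not involve $(\alpha,\beta)$.

Apply these results separately to each block of queries $2^k\le t<2^{k+1}$. Such a block uses only memories present before time $2^{k+1}$, and $\sum_{2^k\le n}2^{k+1}\le4n$. So every vanishing term still vanishes, and every other upper bound grows by at most a factor $4$. ∎

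### B.4 Theorem 3.2(b) and (c)

**Proof of (b).** Let $\Theta_0=\Theta(0+)>0$. Then $\psi(p)-\psi(p')\ge\Theta_0\log(p/p')$ for $p\ge p'$. By (B.2), all weights of a query are positive and lie within a factor $e^{2\beta/\Theta_0}$ of each other. In the alternating series the key determines the next value, but asymptotically half of the memory carries the other value. The absolute error is therefore at least $1/(1+e^{2\beta/\Theta_0})-o(1)$. ∎

> For (c), we run funnels at infinitely many scales, one scale for each digit of an odometer. Hubs carry label $1$ and are rare. At the horizon belonging to each scale, they control almost all forecasts.

**Proof of (c).** *Step 1: the scales.* Put $\epsilon_i=2^{-i}\epsilon$, $P_0=1$ and $\gamma_1=1/2$. At stage $i\ge1$, apply Lemma B.3 with

$$\epsilon_i,\qquad B=(i+2)P_{i-1},\qquad\gamma=\gamma_i/(i+2).$$

This gives $K_i,R_i,L_i,\sigma_i$. Write $F_i=K_i+R_iL_i$ for the length of a funnel.

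Concatenate $i+2$ funnels, translated by $k\,3^{L_i}\sigma_i$ for $k=0,\dots,i+1$. Entries of different funnels then differ by at least $2\cdot3^{L_i-1}\sigma_i$. Increase each entry by less than $\sigma_i/100$ so that all become distinct. With $N_i=(i+2)F_i$, the resulting list is an injective map

$$v_i:\{0,\dots,N_i-1\}\to[0,\gamma_i].$$

Let $\delta_i$ be the smallest gap between its values. Since $K_i\ge2$, we have $\delta_i\le\sigma_i/100$. Set $\gamma_{i+1}=\delta_i/10$ and $P_i=P_{i-1}N_i$. Then $\gamma_{i+1}\le\gamma_i/10$, and so $\sum_{k>i}\gamma_k\le\delta_i/9$.

*Step 2: the series.* Let $\mathbf a=(a_1,a_2,\dots)$ have independent digits, with $a_i$ uniform on $\{0,\dots,N_i-1\}$. Let $S$ add one to the first digit, with carry. This odometer is invertible, measure preserving and ergodic. Define

$$v(\mathbf a)=\sum_iv_i(a_i)\in[0,1],\qquad y(\mathbf a)=\mathbf 1\{a_i\text{ indexes a hub for some }i\}.$$

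Then $\mathbb P(y=1)\le\sum_iK_i/F_i\le\epsilon$. The map $v$ has two separation properties.

- If $\mathbf a$ and $\mathbf a'$ first differ at digit $k$, then $|v(\mathbf a)-v(\mathbf a')|\ge\frac89\delta_k\ge8\gamma_{k+1}$.
- If they agree before digit $i$, then $|v(\mathbf a)-v(\mathbf a')|$ is within $\sigma_i/50$ of the distance between the unperturbed entries indexed by $a_i$ and $a_i'$.

In particular, $v$ is a continuous injection on a compact space. Set

$$X_t=\big(v(S^{t+1}\mathbf a),\,y(S^t\mathbf a)\big).$$

This series is stationary and ergodic. Its key $\xi_t=\mathbf c(v(S^t\mathbf a))$ determines $S^t\mathbf a$, and hence $X_t$, in a Borel way.

*Step 3: the forecasts.* Fix $i$, and let $n_i=(i+1)F_iP_{i-1}$. Split the times $1,\dots,n_i$ into residue classes modulo $P_{i-1}$. The first $i-1$ digits are constant within a class and differ between classes. Within a class, digit $i$ runs through $(i+1)F_i<N_i$ cyclically consecutive values. It therefore repeats no value, and it traverses at least $i$ complete funnels in order.

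Let $t$ be a non-hub time in one of these complete funnels. Let $x\le3^{L_i-1}\sigma_i$ be its unperturbed offset from the hubs. Measured in terms of $v$, the memory at time $t$ consists of:

- the $K_i$ hubs of this funnel and class, within distance $1.02x$;
- fewer than $R_i$ entries of this funnel and class with the same offset;
- other entries of this class, which have offset at least $3x$ or belong to another funnel, at distance at least $1.98x$;
- entries of other classes, at distance at least $8\gamma_i\ge8x$.

It has fewer than $n_i\le(i+2)P_{i-1}F_i$ entries. By (B.5), Lemma B.3 applies. Every hub has second label coordinate $1$, and all labels are nonnegative. So the second coordinate of $\widehat Y_t$ is at least $1-\epsilon_i$.

Such times make up a fraction at least $\frac i{i+1}(1-\epsilon_i)$ of $\{1,\dots,n_i\}$, and this tends to one. By the ergodic theorem, the second coordinate of $m_t=X_t$ is almost surely zero with limiting frequency at least $1-\epsilon$. Letting $i\to\infty$ proves (c). ∎

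Parts (a), (b) and (c) together give the stated equivalence.

### B.5 Theorem 4.2

> Convergence in mean square does not control logarithmic loss. We use Lemma B.2 to show that the realized symbol rarely receives a small probability.

The limiting key is $\mathbf c\big(\sum_{\ell\ge1}X_{t-\ell}(A+1)^{-\ell}\big)$. The base-$(A+1)$ digits of its argument are the past symbols, so the keys are sufficient. Put $a_t=\widehat P_t(X_t)$. Theorem 3.2(a) gives $\frac1n\sum_{t\le n}|a_t-m_t(X_t)|\to0$ almost surely.

For $\lambda\in(0,1)$, write

$$\log(1/a)=\ell_\lambda(a)+\log^+(\lambda/a),\qquad\ell_\lambda(a)=-\log\max(a,\lambda).$$

The function $\ell_\lambda$ is Lipschitz. By the ergodic theorem, $\frac1n\sum_{t\le n}\ell_\lambda(a_t)\to\mathbb E\,\ell_\lambda(m_0(X_0))$. As $\lambda\downarrow0$, this limit increases to $-\mathbb E\log m_0(X_0)$, the entropy rate. It remains to bound the nonnegative remainder.

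Suppose a level-$j$ query $t$ is preceded in its group by $k$ queries with the same symbol $X_t$. Lemma B.1(2) and $t\ge2$ give $a_t\ge k2^{-j-3}$. So each level-$j$ group contains at most $A(1+2^{j+3}x)$ queries with $a_t<x$.

Apply Lemma B.2 to the queries up to time $n$, with $f\equiv1$ and threshold $1/2$. Every group is active, so $\sum_G2^{j(G)}\le Cn$. Hence at most $Cn^{1-c}$ groups have level above $J_n$. By Lemma B.1(4), there are at most $C\sqrt n\le Cn^{1-c}$ other groups. Therefore

$$\#\{t\le n:a_t<x\}\le C(n^{1-c}+xn).$$

Since $a_t\ge1/(nA)$ for $t\le n$, we obtain for large $n$

$$\frac1n\sum_{t\le n}\log^+\frac\lambda{a_t}=\frac1n\int_{1/(nA)}^\lambda\#\{t\le n:a_t<x\}\,\frac{dx}x\le Cn^{-c}\log(nA)+C\lambda.$$

Let $n\to\infty$, and then let $\lambda\to0$ along a sequence. ∎
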